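\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\DeclareMathOperator{\E}{\mathsf E}
\DeclareMathOperator{\cov}{\mathbf{cov}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\prob}{\stackrel{\mathrm P}{\rightarrow}}
\newcommand{\dto}{\stackrel{\mathrm d}{\rightarrow}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\I}{\mathrm I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{(\roman{enumi}).}
\numberwithin{equation}{section}

\begin{document}

\title[A sharp threshold for asymptotic normality of the EW-TLS estimator]
{A sharp design threshold for asymptotic normality of the element-wise weighted total least squares estimator}
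\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The element-wise weighted total least squares estimator is studied in the errors-in-variables model $AX\approx B$, where $A$ is of size $m\times n$. The rows of errors are independent and heteroscedastic, and no moments beyond the fourth are required. The number $n$ may grow with $m$, and the true input matrix $A_0$ may be arbitrarily ill-conditioned. Under a Lindeberg-type condition and a nondegeneracy condition, linear functionals of the estimator are shown to be asymptotically normal when $\lambda_{\min}(A_0^\top A_0)$ grows faster than $n\sqrt m+n^{1/3}m^{2/3}$. For $2\le n=o(m)$ this rate cannot be lowered. In particular, with two columns and normal errors the estimator can be consistent and yet have a non-Gaussian limit. A confidence interval based on a sandwich estimator is also justified.
\end{abstract}

\maketitle

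\section{Introduction}\label{s:1}
Let $AX\approx B$ be an overdetermined linear system in which both $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times d}$ are measured with errors. When all rows have the same error covariance, $X$ is usually estimated by total least squares (TLS). For fixed $n$ this estimator is well understood: see \cite{gl}, \cite{kutsa} for asymptotic normality, \cite{sh} for consistency under weak assumptions, and \cite{pe}, \cite{qcc} for dependent rows.

When the covariance changes with the row, TLS is replaced by element-wise weighted total least squares (EW-TLS), which no longer reduces to an eigenvalue problem. Write $A_0$ for the true input matrix and $\lambda=\lambda_{\min}(A_0^\top A_0)$. Kukush and Van Huffel \cite{kuhu} proved consistency when $\lambda/\sqrt m\to\infty$ and $\lambda^2/\lambda_{\max}(A_0^\top A_0)\to\infty$. Tsaregorodtsev \cite[Theorem 7]{tsa} proved asymptotic normality when $m^{-1}A_0^\top A_0$ has a nonsingular limit, the second and averaged fourth error moments converge, and the third ones vanish. In both theorems $n$ is fixed, and the errors need more than $2d|J|-d(d+1)$ moments, where $|J|$ is the number of noisy columns.

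For $d=1$ the same estimator is used in Mendelian randomization as a profile likelihood estimator \cite{zh}, \cite{wa}. Zhao et al.\ \cite[Theorem 3.2]{zh} obtained its asymptotic normality down to $\lambda/\sqrt m\to\infty$, for $n=1$ and normal errors. Wu, Kang and Ye \cite[Theorem 2]{wu} reached the same rate for fixed $n$, normal errors and eigenvalues of different orders, but with another estimator.

Our aim is to find how large $\lambda$ must be for the EW-TLS estimator to be asymptotically normal. We allow $n$ to grow, put no bound on $\lambda_{\max}(A_0^\top A_0)$, and use only four moments. The answer is
\begin{equation}\label{eq:thr}
\frac{\lambda}{n\sqrt m+n^{1/3}m^{2/3}}\to\infty ,
\end{equation}
and it is exact for $2\le n=o(m)$. For designs with $\lambda\asymp m$, as in \cite{tsa}, it means $n=o(\sqrt m)$. For fixed $n\ge2$ the critical order is $m^{2/3}$, so the rate $\sqrt m$ of \cite{zh} does not extend to several columns.

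The objective and estimating functions are taken from \cite{kuhu} and \cite{tsa}. Higher-order expansion of an estimating equation in growing dimension is a classical method \cite{ma}, \cite{hs}, and small-noise expansions of estimators of the present type appear in \cite{ka}. It is also known from the generalized method of moments that slowly converging components of an estimator can disturb the fast ones \cite{ar}. This effect produces the second summand in \eqref{eq:thr}.

Section \ref{s:2} introduces the model and gives the rate of consistency. Section \ref{s:3} contains the main theorem and its converse. Confidence intervals are the subject of Section \ref{s:4}, and Section \ref{s:5} sums up. All proofs are collected in the Appendix.

Vectors are columns, $\E$ is expectation, $\langle U,H\rangle=\tr(U^\top H)$, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{\op}$ is the operator norm. Limits and the symbols $O_p$, $o_p$ refer to $m\to\infty$. We write $x\lesssim y$ if $x\le Cy$ for large $m$, with $C$ depending only on $d$ and the constant $K$ below, and $x\asymp y$ if $x\lesssim y\lesssim x$.

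\section{The model and consistency of the estimator}\label{s:2}
\subsection{The EW-TLS problem}
Let $c_i^\top=(a_i^\top,b_i^\top)$ be the $i$th row of $[A,B]$. We assume that
\[
a_i=a_{0i}+\tilde a_i,\qquad b_i=X_0^\top a_{0i}+\tilde b_i,\qquad i=1,\dots,m,
\]
where $X_0\in\mathbb R^{n\times d}$ and the rows $a_{0i}^\top$ of $A_0$ are nonrandom and unknown. Put
\[
\tilde c_i=\begin{bmatrix}\tilde a_i\\ \tilde b_i\end{bmatrix},\qquad S_i=\cov(\tilde c_i),\qquad
Z=\begin{bmatrix}X\\-\I_d\end{bmatrix},\qquad Z_0=\begin{bmatrix}X_0\\-\I_d\end{bmatrix}.
\]
The noisy columns form a set $J\subset\{1,\dots,n+d\}$, and the entries of $\tilde c_i$ outside $J$ are zero. Denote by $\xi_i$, $Z_J$, $Z_{0J}$ the parts of $\tilde c_i$, $Z$, $Z_0$ with row indices in $J$. The number $d$ and a constant $K\ge1$ are fixed. Everything else, including $n$, $J$, $X_0$ and the error laws, may depend on $m$. The standing conditions are the following.
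\begin{enumerate}
\item\label{i} The vectors $\xi_1,\dots,\xi_m$ are independent and centered.
\item\label{ii} The matrices $\Sigma_i=\cov(\xi_i)$ are known up to a common factor, and their eigenvalues lie in $[K^{-1},K]$.
\item\label{iii} The eigenvalues of $Z_{0J}^\top Z_{0J}$ lie in $[K^{-1},K]$.
\item\label{iv} $\E(u^\top\xi_i)^4\le K$ for all $i$ and all unit vectors $u$.
\end{enumerate}
They hold under the assumptions of \cite[Theorem 7]{tsa}.

The EW-TLS problem is to correct the noisy entries of the rows by vectors $\Delta_i\in\mathbb R^{|J|}$ so that the system has an exact solution $X$ and $\sum_i\Delta_i^\top\Sigma_i^{-1}\Delta_i$ is minimal. For a given $X$ with $\operatorname{rank}Z_J=d$, the constraints are $Z_J^\top\Delta_i=Z^\top c_i$, and the least cost is
\begin{equation}\label{eq:Q}
Q(X)=\sum_{i=1}^m c_i^\top Z(Z^\top S_iZ)^{-1}Z^\top c_i .
\end{equation}

\subsection{The estimator and its rate of convergence}
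\begin{dfn}
The EW-TLS estimator $\hat X$ is a measurable minimizer of $Q$ over $\{X:\operatorname{rank}Z_J=d\}$. We set $\hat X=\infty$ if the minimum is not attained.
\end{dfn}
The unknown factor in \ref{ii} does not affect $\hat X$. Our first design condition involves $\lambda=\lambda_{\min}(A_0^\top A_0)$, and it implies $n\le m$.
\begin{enumerate}\setcounter{enumi}{4}
\item\label{v} $\delta:=n\sqrt m/\lambda\to0$.
\end{enumerate}

\begin{thm}\label{th:cons}
Under \ref{i}--\ref{v}, with probability tending to one $Q$ has exactly one minimizer, and
\[
\|\hat X-X_0\|=O_p\bigl(\sqrt{n(\lambda+m)}/\lambda\bigr)=o_p(1).
\]
\end{thm}
For fixed $n$ this removes from \cite[Theorem 2]{kuhu} the condition on $\lambda_{\max}$ and all moments above the fourth.

\subsection{The estimating function}
Let $s_i(X)\in\mathbb R^{n\times d}$ be half the gradient of the $i$th summand in \eqref{eq:Q}. Put
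\[
e_i=Z_0^\top\tilde c_i,\qquad P_i=(Z_0^\top S_iZ_0)^{-1},\qquad V_i=\E\tilde a_ie_i^\top,\qquad \eta_i=\tilde a_i-V_iP_ie_i .
\]
Then $\E\eta_ie_i^\top=0$, and differentiation gives
\begin{equation}\label{eq:s}
s_i:=s_i(X_0)=(a_{0i}+\eta_i)e_i^\top P_i,\qquad \E s_i=0 .
\end{equation}
The expected derivative of $\sum_is_i(X)$ at $X_0$ is the positive definite operator
\[
\cM H=\sum_{i=1}^m a_{0i}a_{0i}^\top HP_i,\qquad H\in\mathbb R^{n\times d};
\]
compare \cite[Lemma 5]{tsa}.

\section{Asymptotic normality and its threshold}\label{s:3}
Consider a functional $\langle U,X_0\rangle$, where $U=U_m\ne0$ is nonrandom. Define
\[
W=\cM^{-1}U,\qquad v^2=\sum_{i=1}^m\E\langle W,s_i\rangle^2,\qquad \tau^2=\E\|AW\|^2,\qquad \kappa=\frac{\|A_0W\|}{\tau}.
\]
Thus $\kappa^2\le1$ is the share of signal in $AW$. Three more conditions are needed.
\begin{enumerate}\setcounter{enumi}{5}
\item\label{vi} $\varepsilon:=\kappa\sqrt n\,m/\lambda^{3/2}\to0$.
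\item\label{vii} The family $\{(u^\top\xi_i)^4:\|u\|=1,\ i\le m,\ m\ge1\}$ is uniformly integrable, and $\max_i\|W^\top a_{0i}\|/\tau\to0$.
\item\label{viii} $\liminf v/\tau>0$.
\end{enumerate}
Relation \eqref{eq:thr} implies \ref{v} and \ref{vi} for every $U$. If all columns of $A$ are noisy and $\lambda_{\max}(A_0^\top A_0)=O(\lambda)$, then $\kappa^2=O(\lambda/m)$, and \ref{vi} already follows from \ref{v}. The next lemma gives ways to check \ref{viii}. Note that $\liminf\kappa>0$ whenever $m=O(\lambda)$.

\begin{lem}\label{l:nd}
Under \ref{i}--\ref{v}, each of the following implies \ref{viii}.

\textup{(a)} All third moments of each $\xi_i$, mixed ones included, vanish, and $\liminf\kappa>0$.

\textup{(b)} The orthogonal projections of each $\xi_i$ on subspaces of dimension at most $2d$ have densities bounded by $K$, and either $\liminf\kappa>0$ or all columns of $B$ are noisy.
\end{lem}

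We come to the main result.

\begin{thm}\label{th:main}
\textup{(a)} Under \ref{i}--\ref{v},
\[
\langle U,\hat X-X_0\rangle=-\sum_{i=1}^m\langle W,s_i\rangle+\tau\,O_p\bigl(\sqrt{n/\lambda}+\delta+\varepsilon\bigr).
\]

\textup{(b)} Under \ref{i}--\ref{viii},
\begin{equation}\label{eq:clt}
v^{-1}\langle U,\hat X-X_0\rangle\dto N(0,1).
\end{equation}
For normal errors, \ref{vii} can be omitted.
\end{thm}

Theorem 7 of \cite{tsa} is a special case. There $n$, $J$, $X_0$ and the rows do not depend on $m$, the $S_i$ converge, and $m^{-1}A_0^\top A_0\to V_A>0$. For a fixed $U$, both $\tau$ and $\sqrt{n/\lambda}+\delta+\varepsilon$ are then of order $m^{-1/2}$, and part (a) gives
\[
\sqrt m(\hat X-X_0)=-V_A^{-1}\frac1{\sqrt m}\sum_{i=1}^m(a_{0i}+\eta_i)e_i^\top+o_p(1).
\]
Also $\max_{i\le m}\|a_{0i}\|^2=o(m)$. So if the fourth powers of the errors are uniformly integrable, the sum satisfies Lindeberg's condition, and it has a Gaussian limit as soon as its covariance converges. The nonsingularity assertion of \cite{tsa} follows from Lemma \ref{l:nd}(a).

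Neither \ref{v} nor \ref{vi} can be relaxed to boundedness.

\begin{thm}\label{th:sharp}
Let $2\le n=o(m)$ and $0<\lambda\le\Lambda$ be given sequences, and let $t>0$. In each case below there is a model with $d=1$, $X_0=0$ and $A_0^\top A_0=\operatorname{diag}(\Lambda,\lambda,\dots,\lambda)$ that satisfies \ref{i}--\ref{iv}, \ref{vii}, \ref{viii} for the first coordinate, and in which the first coordinate $\hat x_1$ of $\hat X$ behaves as stated.

\textup{(a)} Suppose that $\delta\to0$ and $\sqrt{\Lambda/(\Lambda+m)}\,\sqrt n\,m/\lambda^{3/2}\to t$. Then the errors are normal, $\varepsilon\to t$, and
\[
\frac{\hat x_1}{v}\dto
\begin{cases}
\mathcal N+t\chi^2_{n-1}/\sqrt{n(n-1)},& n\text{ constant},\\
\mathcal N+t,& n\to\infty,
\end{cases}
\]
where $\mathcal N\sim N(0,1)$ is independent of the chi-squared variable.

\textup{(b)} Suppose that $n\to\infty$, $\Lambda=\lambda$ and $\delta\to t$. Then $\varepsilon\to0$, and $\hat x_1/v-\mu_m\dto N(0,1)$ for some numbers $\mu_m$ with $\liminf|\mu_m|>0$. The errors are sub-Gaussian, and they can be taken normal if $n=O(\sqrt m)$.
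\end{thm}

For instance, take $A_0^\top A_0=\operatorname{diag}(m,m^{2/3})$ in (a). The estimator is consistent, but $\hat x_1/v\dto\mathcal N+\chi_1^2/\sqrt2$.

\begin{cor}\label{cor}
Let $2\le n=o(m)$ and $\lambda_m^*>0$. The convergence \eqref{eq:clt} holds for all models and functionals satisfying \ref{i}--\ref{iv}, \ref{vii}, \ref{viii} and $\lambda\ge\lambda_m^*$ if and only if
\[
\lambda_m^*/(n\sqrt m+n^{1/3}m^{2/3})\to\infty .
\]
\end{cor}

\section{Confidence interval for a linear functional of $X_0$}\label{s:4}
As in \cite[Section 4]{tsa}, we estimate the variance by a sandwich formula. Let $\hat\cM$ be the derivative of $\sum_is_i(X)$ at $\hat X$, and put
\[
\hat W=\hat\cM^{-1}U,\qquad \hat v^2=\sum_{i=1}^m\langle\hat W,s_i(\hat X)\rangle^2 .
\]
The unknown factor in \ref{ii} cancels in $\hat v$. We need a stronger bound on the influence of single rows.
\begin{enumerate}\setcounter{enumi}{8}
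\item\label{ix} $(n+\delta^2m)\,\tau^{-4}\sum_i\|W^\top a_{0i}\|^4\to0$.
\end{enumerate}
If $n$ is fixed and $m=O(\lambda)$, this follows from \ref{vii}. It also follows from \ref{v} if $n=o(m)$ and $\sum_i\|W^\top a_{0i}\|^4=O(\tau^4/m)$.

\begin{thm}\label{th:ci}
Under \ref{i}--\ref{ix}, $\hat v/v\prob1$, and hence $\hat v^{-1}\langle U,\hat X-X_0\rangle\dto N(0,1)$.
\end{thm}
Consequently the interval $\langle U,\hat X\rangle\pm z_{1-\alpha/2}\hat v$, with $z_{1-\alpha/2}$ the standard normal quantile, covers $\langle U,X_0\rangle$ with probability tending to $1-\alpha$.

\section{Conclusion}\label{s:5}
We have shown that \eqref{eq:thr} is the exact worst-case requirement on the smallest design eigenvalue for asymptotic normality of the EW-TLS estimator. The summand $n\sqrt m$ reflects a bias that accumulates over the columns. The summand $n^{1/3}m^{2/3}$ arises because poorly determined coordinates of $\hat X$ enter the row weights and so perturb the well-determined coordinates. Two questions are not settled here: the case of growing $d$, and the threshold within the class of normal errors when $n/\sqrt m\to\infty$.

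\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Notation and two auxiliary lemmas}
Assume \ref{i}--\ref{v}, and rescale $U$ so that $\tau=1$. Put
\[
\theta=\sqrt{n/\lambda},\qquad \nu=\sqrt{nm/\lambda},\qquad \gamma=\sqrt{1+m/\lambda},\qquad \rho=\gamma\sqrt n=\sqrt{n+\nu^2}.
\]
Since $n\le m$ and $\kappa\le1$, we have
\begin{equation}\label{A:ar}
\begin{gathered}
\theta\nu=\theta^2\sqrt m=\delta,\qquad \theta\sqrt n\le\nu,\qquad \theta\rho\lesssim\nu,\\
\kappa\gamma\rho/\sqrt\lambda\le\theta+\varepsilon,\qquad \kappa\rho^3/\lambda\lesssim\delta+\delta\varepsilon .
\end{gathered}
\end{equation}

Let $\cH$ be $\mathbb R^{n\times d}$ with the inner product $(G,H)=\langle G,\cM H\rangle$ and the norm $|H|\asymp\|A_0H\|$. Gradients, adjoints, and the operator and Hilbert--Schmidt norms of maps and forms on $\cH$ refer to this inner product. Linear functionals are identified with elements of $\cH$. Let $\|H\|_J$ be the Frobenius norm of the rows of $H$ with indices in $J$. Then
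\begin{equation}\label{A:norm}
\|H\|_J\le\|H\|\lesssim|H|/\sqrt\lambda,\qquad |W|\asymp\kappa,\qquad \|W\|_J\lesssim(\lambda+m)^{-1/2}=\theta/\rho .
\end{equation}
Define $T_i:\cH\to\mathbb R^d$ by $T_iH=P_i^{1/2}H^\top a_{0i}$, and let $\ell_i=\|T_i\|_{\HS}^2$. We have $\sum_iT_i^*T_i=\I$, so $\ell_i\le d$ and $\sum_i\ell_i=nd$.

For $X=X_0+H$ put $P_i(H)=(Z^\top S_iZ)^{-1}$ and
\[
\Psi_i(H)=P_i^{-1/2}P_i(H)P_i^{-1/2},\qquad g_i(H)=P_i^{-1/2}P_i(H)Z^\top\tilde c_i,\qquad \zeta_i=g_i(0).
\]
Here $P_i$ without an argument still means $P_i(0)$. Observe that
\begin{equation}\label{A:id}
\E g_i(H)g_i(H)^\top=\Psi_i(H),\qquad \cov(\zeta_i)=\Psi_i(0)=\I_d .
\end{equation}
Since $Z^\top c_i=H^\top a_{0i}+Z^\top\tilde c_i$, we can write
\[
F(H):=\tfrac12\bigl(Q(X_0+H)-md\bigr)=D(H)+R(H),\qquad R=\sum_iR_i,
\]
where
\begin{gather*}
D(H)=\tfrac12\sum_i(T_iH)^\top\Psi_i(H)T_iH,\qquad R_i(H)=(T_iH)^\top g_i(H)+N_i(H),\\
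N_i(H)=\tfrac12\bigl(\tilde c_i^\top ZP_i(H)Z^\top\tilde c_i-d\bigr).
\end{gather*}
The $R_i$ are independent and centered. A derivative written without a base point is taken at $H=0$. Thus $D'=0$ and $D''=\I$.

\begin{lem}\label{l:loc}
There is $r>0$, depending only on $d$ and $K$, such that $F$ is defined on $\cB=\{|H|\le r\sqrt\lambda\}$ and
\begin{equation}\label{A:der}
\sup_{H\in\cB}\|F^{(k)}(H)\|_{\op}=O_p(\lambda^{1-k/2}),\qquad k=3,4 .
\end{equation}
With probability tending to one, $F''(H)\ge\I/2$ on $\cB$, and the whole set $\{H:F(H)\le F(0)\}$ lies in the interior of $\cB$.
\end{lem}

\begin{proof}
\emph{Step 1: uniform bounds.} Let $\beta=n\sqrt m$. Fix a large $C_0=C_0(d,K)$. Let $\mathcal Y$ consist of the complex $|J|\times d$ matrices $Y$ with $\|Y\|\le C_0$ and $\|(Y^\top\Sigma_iY)^{-1}\|\le C_0$ for all $i$; transposition involves no conjugation. The maps $\Phi_i(Y)=(Y^\top\Sigma_iY)^{-1}Y^\top$ are uniformly bounded and Lipschitz on $\mathcal Y$, by the identity $M_1^{-1}-M_2^{-1}=M_1^{-1}(M_2-M_1)M_2^{-1}$. We claim that
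\begin{equation}\label{A:unif}
\begin{gathered}
\E\sup_{Y}\Bigl|\sum_i\bigl(\xi_i^\top Y\Phi_i(Y)\xi_i-d\bigr)\Bigr|\lesssim\beta,\\
\E\sup_{Y,G}\Bigl|\sum_ia_{0i}^\top G\Phi_i(Y)\xi_i\Bigr|\lesssim\sqrt\beta ,
\end{gathered}
\end{equation}
where $Y\in\mathcal Y$ and $G$ is complex with $\|A_0G\|\le1$. Both sums are centered. Split the quadratic and linear forms in $\xi_i$ according to the indicator $\chi_i$ of $\{\|\xi_i\|^4>m\}$, and center the two parts separately.

By \ref{iv}, $\E\|\xi_i\|^4\lesssim n^2$, so $\E\chi_i\lesssim n^2/m$. For $\Xi=\sum_i\chi_i\xi_i\xi_i^\top$, the Cauchy--Schwarz inequality gives $\|\E\Xi\|_{\op}\lesssim\beta$. Moreover $\E\|\Xi-\E\Xi\|^2\le\sum_i\E\|\xi_i\|^4\lesssim\beta^2$. Hence $\E\|\Xi\|_{\op}\lesssim\beta$. Since $\|\Phi_i(Y)\xi_i\|\lesssim\|Y^\top\xi_i\|$, the uncentered parts with $\chi_i=1$ are uniformly at most $C\|\Xi\|_{\op}$ and $C\|\Xi\|_{\op}^{1/2}$, respectively. These parts and their means are therefore of the required order.

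For the rest we use the chaining bound \cite[Corollary 2.2.5]{vw} in the following form. Let a continuous process be indexed by a subset of a ball of fixed radius in $\mathbb R^k$. If its increments have Orlicz $\psi_q$-norm at most $\sigma$ times the distance, $q\in\{1,2\}$, then its expected oscillation is at most $C\sigma k^{1/q}$. Our indices $Y$ and $(Y,A_0G)$ range over bounded sets in spaces of dimension $k\lesssim n$.

An increment of $\xi_i^\top Y\Phi_i(Y)\xi_i$ is a quadratic form whose matrix has rank at most $2d$ and norm $\lesssim\|Y-Y'\|$. Its second moment is $\lesssim\|Y-Y'\|^2$, and on $\{\chi_i=0\}$ its modulus is $\lesssim\sqrt m\|Y-Y'\|$. Bernstein's inequality gives $q=1$ and $\sigma\lesssim\sqrt m$. At a single $Y$ the centered sum has standard deviation $\lesssim\sqrt m$. This proves the first bound.

On $\{\chi_i=0\}$, an increment of the $i$th term of the second sum is at most
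\[
Cm^{1/4}\bigl(\|(G-G')^\top a_{0i}\|+\|G^\top a_{0i}\|\,\|Y-Y'\|\bigr).
\]
Hoeffding's inequality gives $q=2$ and $\sigma\lesssim m^{1/4}$, and the sum vanishes at $G=0$. So \eqref{A:unif} holds.

\emph{Step 2: localization.} For a real $H$ with $\operatorname{rank}Z_J=d$, write $Z_J=Y\Theta$ with $Y^\top Y=\I_d$, and put $G=H\Theta^{-1}$. Then $Y\in\mathcal Y$ and $P_i(H)=\Theta^{-1}(Y^\top\Sigma_iY)^{-1}\Theta^{-\top}$. By \eqref{A:unif}, uniformly in $H$,
\[
F(H)-F(0)\ge(2K)^{-1}\|A_0G\|^2-O_p(\sqrt\beta)\|A_0G\|-O_p(\beta).
\]
Thus, uniformly on $\{F\le F(0)\}$, we have $\|A_0G\|^2=O_p(\beta)$ and $\|G\|^2=O_p(\delta)$. Next, $\|\Theta\|=\|Z_J\|\le\|Z_{0J}\|+\|G\|\,\|\Theta\|$ gives $\|\Theta\|=O_p(1)$. Hence $|H|^2=O_p(\beta)=o_p(\lambda)$ on that set.

\emph{Step 3: derivatives.} For a small $r_0>0$, all complex $H$ with $|H|\le2r_0\sqrt\lambda$ have $Z_J\in\mathcal Y$, by \ref{ii}, \ref{iii} and \eqref{A:norm}. On this complex ball $D$ and $R$ are holomorphic, $|D|\lesssim\lambda$, and \eqref{A:unif} gives $\sup|R|=O_p(\sqrt{\lambda\beta}+\beta)=o_p(\lambda)$. Apply Cauchy's inequalities in $z_1,\dots,z_k$ at the points $H+\sum_jz_jG_j$, where $|G_j|=1$ and $|z_j|\le r_0\sqrt\lambda/4$. For $k\le4$ we obtain, uniformly on $|H|\le r_0\sqrt\lambda$,
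\[
\|D^{(k)}(H)\|_{\op}\lesssim\lambda^{1-k/2},\qquad \|R^{(k)}(H)\|_{\op}=o_p(\lambda^{1-k/2}).
\]
In particular $\|D''(H)-\I\|_{\op}\lesssim|H|/\sqrt\lambda$. It remains to take $r\le r_0$ small enough.
\end{proof}

We shall compare $\hat H=\hat X-X_0$ with
\[
H_*=-\sum_iT_i^*\zeta_i,\qquad \E|H_*|^2=nd .
\]
This is the error of weighted least squares with the design $A_0$ and the noise $-e_i$. Define operators $\cA$, $\cC$ on $\cH$ by
\[
\cA G=\sum_iT_i^*\Psi_i'[W]T_iG,\qquad \cC G=\sum_iT_i^*\Psi_i'[G]T_iW .
\]
Then $D'''[W,G,\cdot]=(\cA+\cC+\cC^*)G$, and
\begin{equation}\label{A:AC}
\|\cA\|_{\op}\lesssim\theta/\rho,\qquad \|\cA\|_{\HS}\lesssim\theta,\qquad \|\cC\|_{\HS}\lesssim\kappa/\sqrt\lambda .
\end{equation}
The first two bounds follow from $\|\Psi_i'[G]\|\lesssim\|G\|_J$ and \eqref{A:norm}. For the third, sum the inequality $|\cC G|^2\le\sum_i\|\Psi_i'[G]\|^2\|T_iW\|^2$ over an orthonormal basis of $\cH$. Each of the $d^2$ entries of $\Psi_i'[\cdot]$ is a functional of norm $\lesssim\lambda^{-1/2}$, so the result is $\lesssim|W|^2/\lambda$.

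\begin{lem}\label{l:mom}
For nonrandom $G\in\cH$ and $k=1,2,3$,
\begin{equation}\label{A:M}
\E\|R^{(k)}[G,\cdot,\dots,\cdot]\|_{\HS}^2\lesssim\theta^{2k-2}\bigl(|G|^2+m\|G\|_J^2\bigr).
\end{equation}
The last bracket is $\lesssim\gamma^2|G|^2$, and for $G=W$ it is $\lesssim1$. Moreover,
\begin{equation}\label{A:plug}
\begin{gathered}
|R''[H_*,\cdot]|=O_p(\theta\rho),\qquad R''[H_*,W]=-\tfrac12\tr\cA+O_p(\theta),\\
|R'''[H_*,W,\cdot]|=O_p(\theta^2).
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
Derivatives of $g_i$ are linear in $\xi_i$. Derivatives of $N_i$ are sums of a bounded number of products of two linear forms in $\xi_i$. By Leibniz's rule and \ref{ii}--\ref{iv}, for $k\le3$,
\begin{equation}\label{A:L4}
\|g_i^{(k)}[G_1,\dots,G_k]\|_{L^4}+\|N_i^{(k)}[G_1,\dots,G_k]\|_{L^2}\lesssim\prod_j\|G_j\|_J .
\end{equation}
Also,
\begin{equation}\label{A:Rk}
R_i^{(k)}[G_1,\dots,G_k]=\sum_{j=1}^k(T_iG_j)^\top g_i^{(k-1)}[G_l,\,l\ne j]+N_i^{(k)}[G_1,\dots,G_k].
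\end{equation}
By independence, the sum of \eqref{A:Rk} over $i$ has second moment
\[
\lesssim\sum_j|G_j|^2\prod_{l\ne j}\|G_l\|_J^2+m\prod_j\|G_j\|_J^2 .
\]
Take $G_1=G$, sum over $G_2,\dots,G_k$ in an orthonormal basis, and use \eqref{A:norm}. This gives \eqref{A:M}.

We prove the three relations in \eqref{A:plug} together. Let $B_iG$ denote $R_i''[G,\cdot]$, $R_i''[G,W]$ or $R_i'''[G,W,\cdot]$, and let $\sigma$ equal $\rho$, $1$ or $\theta$, respectively. Write $B_i=\Gamma_iT_i+C_i$, where $\Gamma_iT_iG$ is the term $j=1$ of \eqref{A:Rk}. By \eqref{A:L4} and Minkowski's inequality,
\[
(\E\|\Gamma_i\|_{\HS}^4)^{1/2}\lesssim\sigma^2/\lambda,\qquad \E|C_iG|^2\lesssim\sigma_i^2\|G\|_J^2 .
\]
With $w_i=\|T_iW\|^2+\|W\|_J^2$, the numbers $\sigma_i^2$ in the three cases are
\[
\ell_i+\theta^2,\qquad w_i,\qquad \theta^2w_i+\ell_i\|W\|_J^2 .
\]
In each case $\sum_i\sigma_i^2\lesssim\sigma^2$.

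Now consider $-\sum_iB_iH_*=\sum_{i,j}B_iT_j^*\zeta_j$. Two off-diagonal terms are orthogonal in $L^2$ unless they have the same unordered pair of indices. Hence
\[
\E\Bigl|\sum_{i\ne j}B_iT_j^*\zeta_j\Bigr|^2\le2\sum_{i,j}\E\|B_iT_j^*\|_{\HS}^2=2\sum_i\E\|B_i\|_{\HS}^2\lesssim\theta^2\sigma^2 .
\]
On the diagonal, the Cauchy--Schwarz inequality gives
\[
\sum_i\E|C_iT_i^*\zeta_i|\lesssim\sum_i\sigma_i\sqrt{\ell_i/\lambda}\lesssim\theta\sigma,\qquad
\sum_i\E|\Gamma_iT_iT_i^*\zeta_i|^2\lesssim\sum_i\ell_i^2\sigma^2/\lambda\lesssim\theta^2\sigma^2 .
\]
Therefore $\sum_iB_iH_*=-\mu+O_p(\theta\sigma)$, where $\mu=\sum_i\E\Gamma_iT_iT_i^*\zeta_i$.

Testing $\mu$ against a unit vector and using \eqref{A:L4}, we get $|\mu|\lesssim n/\sqrt\lambda\le\theta\rho$ in the first case and $|\mu|\lesssim n\|W\|_J/\sqrt\lambda\lesssim\theta^2$ in the third. In the second case, differentiate \eqref{A:id} to get $\E(g_i'[W]\zeta_i^\top+\zeta_ig_i'[W]^\top)=\Psi_i'[W]$. As $T_iT_i^*$ is symmetric,
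\[
\mu=\sum_i\E\zeta_i^\top T_iT_i^*g_i'[W]=\tfrac12\sum_i\tr(T_iT_i^*\Psi_i'[W])=\tfrac12\tr\cA .\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{th:cons}}
By Lemma \ref{l:loc}, with probability tending to one $F$ has a unique global minimizer $\hat H$, it lies inside $\cB$, and $F'(\hat H)=0$. Since $n=o(\lambda)$, we may also assume that $H_*\in\cB$. We have $F'(0)=-H_*+\sum_iN_i'$, and $\E|\sum_iN_i'|^2\lesssim\nu^2$ by \eqref{A:L4}. Taylor's formula with \eqref{A:der}, \eqref{A:plug} and \eqref{A:ar} gives
\[
F'(H_*)=\sum_iN_i'+R''[H_*,\cdot]+O_p(n/\sqrt\lambda)=O_p(\nu).
\]
Put $\Delta=\hat H-H_*$. Strong convexity on $\cB$ yields $|\Delta|\le2|F'(H_*)|$. Hence
\begin{equation}\label{A:rate}
|\Delta|=O_p(\nu),\qquad |\hat H|=O_p(\rho).
\end{equation}
Finally, $\|\hat H\|=O_p(\rho/\sqrt\lambda)$, and $\rho/\sqrt\lambda=\sqrt{n(\lambda+m)}/\lambda\le\theta+\delta\to0$. \qed

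\subsection*{Proof of Lemma \ref{l:nd}}
By \eqref{eq:s},
\begin{equation}\label{A:Ws}
\langle W,s_i\rangle=(T_iW)^\top\zeta_i+\eta_i^\top WP_ie_i .
\end{equation}

(a) The two terms are uncorrelated, so $v^2\ge|W|^2\asymp\kappa^2$.

(b) Expression \eqref{A:Ws} is a polynomial of degree at most two in a projection of $\xi_i$ of dimension at most $2d$. Consider all such polynomials, and all random vectors with density at most $K$ and mean squared norm at most $2dK$. The second moment of the polynomial is bounded below by a constant times the sum of its squared coefficients. Otherwise, by normalization, tightness and Fatou's lemma, a nonzero polynomial would vanish almost surely under a limit law with bounded density.

Consequently $\E\langle W,s_i\rangle^2$ is at least a constant times its value for normal errors with the same covariance. For those errors $\eta_i$ and $e_i$ are independent. We conclude that
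\[
v^2\gtrsim|W|^2+\sum_i\E\|W^\top\eta_i\|^2 .
\]
This suffices if $\liminf\kappa>0$. Suppose instead that all columns of $B$ are noisy. For a column $w$ of $W$ and $y=P_iV_i^\top w$, we have $w^\top\eta_i=(w-X_0y)^\top\tilde a_i+y^\top\tilde b_i$. By \ref{ii} and \ref{iii} its variance is $\gtrsim\|w-X_0y\|_J^2+\|y\|^2\gtrsim\|w\|_J^2$. Thus $v^2\gtrsim|W|^2+m\|W\|_J^2\asymp\tau^2$. \qed

\subsection*{Proof of Theorem \ref{th:main}}
(a) Put $H_1=-F'(0)=-R'$. Then $\langle U,\hat H\rangle=(W,\hat H)$ and $(W,H_1)=-\sum_i\langle W,s_i\rangle$. Expand the equation $F'(\hat H)[W]=0$ at zero. By \eqref{A:der} and \eqref{A:rate},
\begin{multline}\label{A:tay}
0=(W,\hat H-H_1)+R''[\hat H,W]+\tfrac12(\cA\hat H,\hat H)+(\cC\hat H,\hat H)\\
+\tfrac12R'''[\hat H,W,\hat H]+O_p(\kappa\rho^3/\lambda).
\end{multline}
We treat the terms in turn, using \eqref{A:ar} throughout.

By \eqref{A:M}, $R''[\Delta,W]=O_p(\theta\nu)$. So \eqref{A:plug} gives
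\[
R''[\hat H,W]=-\tfrac12\tr\cA+O_p(\theta+\delta).
\]
The quadratic form $(\cA H_*,H_*)=\sum_{i,j}\zeta_i^\top T_i\cA T_j^*\zeta_j$ has mean $\tr\cA$. Its variance is $\lesssim\sum_{i,j}\|T_i\cA T_j^*\|^2=\|\cA\|_{\HS}^2\lesssim\theta^2$. Replacing $H_*$ by $\hat H$ changes the form by $O_p(\|\cA\|_{\op}\rho\nu)=O_p(\delta)$. Hence
\[
\tfrac12(\cA\hat H,\hat H)=\tfrac12\tr\cA+O_p(\theta+\delta).
\]
The two traces need not be small, but they cancel in \eqref{A:tay}. Next, by \eqref{A:plug} and \eqref{A:M},
\[
R'''[\hat H,W,\hat H]=R'''[H_*,W,H_*+2\Delta]+R'''[\Delta,W,\Delta]=O_p(\theta^2\rho+\theta^2\nu^2)=O_p(\delta).
\]

It remains to treat $(\cC\hat H,\hat H)$. Let $\Pi$ be $\cC$ or $\cC^*$. Apply \eqref{A:M} to the images under $\Pi^*$ of an orthonormal basis, and use \eqref{A:AC}:
\[
\E|\Pi H_1|^2\lesssim\gamma^2\kappa^2/\lambda,\qquad \E\|\Pi R''\|_{\HS}^2\lesssim\theta^2\gamma^2\kappa^2/\lambda .
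\]
A shorter expansion of $F'(\hat H)=0$ reads $\hat H-H_1=-R''\hat H+O_p(\rho^2/\sqrt\lambda)$. Since $\theta\gamma=\rho/\sqrt\lambda$, it follows that
\begin{equation}\label{A:Pi}
|\Pi H_1|=O_p(\kappa\gamma/\sqrt\lambda),\qquad |\Pi(\hat H-H_1)|=O_p(\kappa\rho^2/\lambda).
\end{equation}
Also $|H_1|=O_p(\rho)$ by \eqref{A:M}. Therefore
\[
(\cC\hat H,\hat H)-(\cC H_1,H_1)=(\cC(\hat H-H_1),\hat H)+(H_1,\cC^*(\hat H-H_1))=O_p(\kappa\rho^3/\lambda).
\]
Substituting these estimates in \eqref{A:tay}, we obtain
\begin{equation}\label{A:fine}
(W,\hat H)=(W,H_1)-(\cC H_1,H_1)+O_p(\theta+\delta+\delta\varepsilon).
\end{equation}
By \eqref{A:Pi}, $(\cC H_1,H_1)=O_p(\kappa\gamma\rho/\sqrt\lambda)=O_p(\theta+\varepsilon)$. This proves (a).

(b) By (a), \ref{vi} and \ref{viii}, it is enough to show that $v^{-1}\sum_i\langle W,s_i\rangle\dto N(0,1)$. The weights $w_i=\|T_iW\|^2+\|W\|_J^2$ satisfy $\sum_iw_i\lesssim1$, and $\max_iw_i\to0$ by \ref{vii}. By \eqref{A:Ws}, $\langle W,s_i\rangle^2$ is at most $w_i$ times a sum of boundedly many variables $C(1+(u^\top\xi_i)^4)$ with $\|u\|=1$. So the ratios $\langle W,s_i\rangle^2/w_i$, with $0/0=0$, are uniformly integrable. Lindeberg's condition follows.

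For normal errors, the sum of the first terms in \eqref{A:Ws} is exactly normal and is a function of $(e_i)$. Given $(e_i)$, the sum of the second terms is centered normal. Its conditional variance differs from the unconditional one by $O_p(\sqrt m\|W\|_J^2)=o_p(1)$. Conditioning in the characteristic function gives the claim without \ref{vii}. \qed

\subsection*{Proof of Theorem \ref{th:sharp}}
Let $f_1,\dots,f_n$ be the standard basis of $\mathbb R^n$. Put $p=n-1$, $m_1=\lfloor m/2\rfloor$ and $k=\lfloor m_1/(2p)\rfloor$, so that $2kp/m_1\to1$. Choose $u_1,\dots,u_m$ so that each of $\pm f_2,\dots,\pm f_n$ occurs $k$ times among the first $m_1$ vectors, and all remaining $u_i$ are zero. Set
\[
a_{0i}=\sqrt{\Lambda/m_1}\,f_1+\sqrt{\lambda/(2k)}\,u_i\quad(i\le m_1),\qquad a_{0i}=0\quad(i>m_1).
\]
Then $A_0^\top A_0$ has the required form. Let $(\eta_i,e_i)$ be i.i.d.\ centered vectors with identity covariance and uniformly sub-Gaussian marginals, such that $\eta_{i1}$ is independent of $e_i$. For nonrandom vectors $V_i$ with $\|V_i\|\le1$, put
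\[
\tilde a_i=\eta_i+V_ie_i,\qquad \tilde b_i=-e_i .
\]
This agrees with the notation of Section \ref{s:2}, and $P_i(x)^{-1}=(1+V_i^\top x)^2+\|x\|^2$. For $U=f_1$ we have $W=f_1/\Lambda$, $v^2=(\Lambda+m)/\Lambda^2$ and $v^2\le\tau^2\le2v^2$. So \ref{i}--\ref{iv}, \ref{vii} and \ref{viii} hold. As in the previous proof,
\begin{equation}\label{A:N}
-(\Lambda+m)^{-1/2}\sum_i(a_{0i1}+\eta_{i1})e_i\dto N(0,1).
\end{equation}

(a) Take $(\eta_i,e_i)$ normal and $V_i=u_i/2$. Then $\tau=v$, $\kappa^2=\Lambda/(\Lambda+m)$ and $\varepsilon\to t$. From $\varepsilon\le\theta m/\lambda$ and $\theta\to0$ we get $\lambda=o(m)$.

Apply \eqref{A:fine} with $U=f_1/v$. The remainder is $o_p(1)$, and $(W,H_1)$ is the left side of \eqref{A:N}. We have $\Psi_i'[G]=-u_i^\top G$, $\sum_iu_i=0$, and $T_iW=\kappa/\sqrt{m_1}$ for $i\le m_1$. Therefore
\[
-(\cC G,G)=\kappa\sqrt{2k\lambda/m_1}\sum_{j\ge2}G_j^2 .
\]
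The last $p$ coordinates of $H_1=-\cM^{-1}\sum_i(a_{0i}+\eta_i)e_i$ form the vector
\[
-\lambda^{-1}\Bigl(\Bigl(\sum_ie_i^2\Bigr)^{1/2}z+O_p(\sqrt{p\lambda})\Bigr),
\]
where $z\sim N(0,\I_p)$ is independent of all $e_i$ and $\eta_{i1}$. Hence
\[
-(\cC H_1,H_1)=\kappa\sqrt{\frac\lambda p}\,\frac m{\lambda^2}\bigl(\|z\|^2+o_p(p)\bigr)=\frac{t\|z\|^2}{\sqrt{np}}+o_p(1),
\]
and (a) follows.

(b) Here $\varepsilon\le\sqrt{nm}/\lambda=\delta/\sqrt n\to0$. Since \ref{v} fails, we argue directly. Take $V_i=0$ for $i\le m_1$ and $V_i=\omega f_1$ for $i>m_1$. For $j\ge2$ let $\eta_{ij}=\phi_iz_{ij}$, where the $z_{ij}$ are independent standard normal variables, independent of all $(e_i,\eta_{i1})$. We use two versions of this model.
\begin{itemize}
\item[(N)] $\omega=1$, $\phi_i=1$, and $e_i$, $\eta_{i1}$ are standard normal.
\item[(S)] $\omega=0$, $e_i$ and $\eta_{i1}$ are symmetric random signs, and $\phi_i=(1+e_i)(1+\eta_{i1})/2$.
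\end{itemize}
In both versions $\E\phi_i^2=1$ and $0\le\phi_i\le2$, so $(\eta_i,e_i)$ has the required properties.

Let $\bar a_i=a_{0i}+\eta_i$. Summing over $i\le m_1$ for $l=1$ and over $i>m_1$ for $l=2$, put
\[
y^{(l)}=\frac1\lambda\sum\bar a_ie_i,\qquad M^{(l)}=\frac1\lambda\sum\bigl(\bar a_i\bar a_i^\top-a_{0i}a_{0i}^\top-e_i^2\I_n\bigr).
\]
Let $y=y^{(1)}+y^{(2)}$ and $M=M^{(1)}+M^{(2)}$. The $i$th residual at $x$ is $(1+V_i^\top x)e_i+\bar a_i^\top x$, and so
\begin{multline}\label{A:ex}
\frac{Q(x)-Q(0)}\lambda=\frac{\|x\|^2+2x^\top y^{(1)}+x^\top M^{(1)}x}{1+\|x\|^2}\\
+\frac{2(1+\omega x_1)x^\top y^{(2)}+x^\top M^{(2)}x}{(1+\omega x_1)^2+\|x\|^2}.
\end{multline}

Put $h=v\sqrt n$. Then $h^2=\delta/\sqrt m+\delta^2/n$, whence $h\to0$ and $h^3/v=h^2\sqrt n\to0$. Computing second moments gives $\|y^{(l)}\|=O_p(h)$. For a unit vector $x$,
\[
\lambda x^\top M^{(l)}x=2\sum(a_{0i}^\top x)(\eta_i^\top x)+\sum\bigl((\eta_i^\top x)^2-e_i^2\bigr).
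\]
By the sub-Gaussian and Bernstein tail bounds, for a large $C$ this exceeds $C\sqrt{n(\lambda+m)}$ in modulus with probability at most $4e^{-3n}$. A $1/4$-net of the sphere with at most $9^n$ points then gives $\|M^{(l)}\|_{\op}=O_p(h)$.

The two denominators in \eqref{A:ex} are comparable. So $Q(x)\le Q(0)$ forces $\|x\|^2\le O_p(h)(\|x\|+\|x\|^2)$. Hence a minimizer $\hat x$ exists with probability tending to one, and $\|\hat x\|=O_p(h)$. Near zero, \eqref{A:ex} equals
\[
\|x\|^2+2x^\top y+x^\top Mx-2\omega x_1x^\top y^{(2)}
\]
plus a function whose gradient is $O(\|x\|^3)+O_p(h)\|x\|^2$. Stationarity at $\hat x$ first gives $\hat x=-y+O_p(h^2)$, and then
\[
\hat x_1=-y_1+(My)_1-\omega\bigl(y^\top y^{(2)}+y_1y_1^{(2)}\bigr)+O_p(h^3).
\]
By \eqref{A:N}, $-y_1/v\dto N(0,1)$. Consequently
\[
\hat x_1=-y_1+\sum_{j\ge2}\bigl(M_{1j}-\omega y_j^{(2)}\bigr)y_j+o_p(v).
\]

Given all $(e_i,\eta_{i1})$, the pairs $\lambda(M_{1j}-\omega y_j^{(2)},\,y_j)$, $j\ge2$, are independent. The two components have conditional means $\sum_ia_{0ij}\eta_{i1}$ and $\sum_ia_{0ij}e_i$, and conditional covariance
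\[
c=\sum_i\phi_i^2\bar a_{i1}e_i-\omega\sum_{i>m_1}\phi_i^2e_i^2 .
\]
The sum over $j$ of the products of these means has second moment $p\lambda^2$. Each component has fourth moment $O((\lambda+m)^2)$, so the sum of the products of the components has expected conditional variance $O(n(\lambda+m)^2)$. Since $\sqrt n(\lambda+m)/\lambda^2=hv$, we conclude that
\[
\frac{\hat x_1}v=-\frac{y_1}v+\frac pn\,\frac{\delta c}{\sqrt{m(\lambda+m)}}+o_p(1).
\]
In version (S), $c=\sum_i\phi_i^2(a_{0i1}+1)=(\sqrt{\lambda m/2}+m)(1+o_p(1))$. We may thus take
\[
\mu_m=t\,\frac{\sqrt{\lambda/2}+\sqrt m}{\sqrt{\lambda+m}}\ge\frac t{\sqrt2}.
\]
In version (N), $c=-m/2+O_p(\sqrt{\lambda+m})$, and we may take $\mu_m=-\frac t2\sqrt{m/(\lambda+m)}$. This is bounded away from zero if $n=O(\sqrt m)$, because then $\lambda=O(m)$. \qed

\subsection*{Proof of Corollary \ref{cor}}
Sufficiency is Theorem \ref{th:main}(b). Conversely, suppose that along a subsequence
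\[
\lambda_m^*\le\lambda:=C\max(n\sqrt m,\,n^{1/3}m^{2/3}).
\]
Pass to a further subsequence on which $\delta$ converges and $n$ is constant or tends to infinity. If $\lim\delta>0$, then $m^{1/4}=O(n)$ and Theorem \ref{th:sharp}(b) applies. If $\delta\to0$, then eventually $\lambda=Cn^{1/3}m^{2/3}\le m$, and Theorem \ref{th:sharp}(a) applies with $\Lambda=m$. In either case \eqref{eq:clt} fails along the subsequence. For the other $m$ use the same construction with any $\Lambda=\lambda\ge\lambda_m^*$. \qed

\subsection*{Proof of Theorem \ref{th:ci}}
Again let $\tau=1$.

\emph{Step 1: the direction.} We have $F''(\hat H)\hat W=W$. By Lemma \ref{l:loc}, $G=\hat W-W$ satisfies $|G|\le2|F''(\hat H)W-W|$ with probability tending to one. Further,
\[
F''(\hat H)W-W=R''[W,\cdot]+\cA\hat H+R'''[\hat H,W,\cdot]+(\cC+\cC^*)\hat H+O_p(\kappa\rho^2/\lambda).
\]
The first three terms are $O_p(\theta)$ by Lemma \ref{l:mom}, \eqref{A:AC} and \eqref{A:rate}. The fourth is bounded by \eqref{A:Pi}. Since $\gamma/\sqrt\lambda+\rho^2/\lambda\lesssim\theta+\sqrt m/\lambda$, we get $|G|=O_p(\theta+\kappa\sqrt m/\lambda)$. Hence
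\begin{equation}\label{A:G}
\nu|G|=O_p(\delta+\varepsilon),\qquad \min(n,\sqrt m)\,|G|^2=O_p(\delta).
\end{equation}

\emph{Step 2: the residuals.} Put $x_i=\hat H^\top a_i$ and $r_i=e_i+x_i$. We claim that
\begin{equation}\label{A:res}
\sum_i\|x_i\|^4=O_p(n+\nu^4).
\end{equation}
Split $\hat H=H_*+\Delta$. The contribution of $\Delta$ is $\lesssim|\Delta|^4(1+\lambda^{-2}\sum_i\|\tilde a_i\|^4)=O_p(\nu^4)$.

For any nonrandom linear map $\Pi$ on $\cH$, expanding the fourth power gives $\E\|\Pi H_*\|^4\lesssim\|\Pi\|_{\HS}^4$. The same holds for $H_*^{(i)}=H_*+T_i^*\zeta_i$, which is independent of $\xi_i$. Therefore
\[
\sum_i\E\|H_*^\top a_{0i}\|^4\lesssim\sum_i\ell_i^2\lesssim n,\qquad \sum_i\E\|(H_*^{(i)})^\top\tilde a_i\|^4\lesssim m\theta^4=\delta^2 .
\]
Lastly, $\|(T_i^*\zeta_i)^\top\tilde a_i\|$ is at most $\|\zeta_i\|$ times a variable with fourth moment $\lesssim\ell_i^2/\lambda^2$. As $\max_i\|\zeta_i\|^4=O_p(m)$, these terms contribute $O_p(mn/\lambda^2)=o_p(1)$. This proves \eqref{A:res}. Because $\nu^4=\delta^2m$, we also have $\sum_i\|r_i\|^4=O_p(m)$.

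\emph{Step 3: the sandwich.} For every $H\in\cH$,
\begin{equation}\label{A:sh}
\langle H,s_i(\hat X)\rangle=a_i^\top HP_i(\hat H)r_i+\tfrac12r_i^\top P_i'(\hat H)[H]\,r_i .
\end{equation}
On $\cB$ we have $\|P_i^{(k)}(\cdot)[G_1,\dots,G_k]\|\lesssim\prod_j\|G_j\|_J$ for $k\le2$. Taking $H=G$ gives
\[
\sum_i\langle G,s_i(\hat X)\rangle^2\lesssim\sum_i\|T_iG\|^2\|r_i\|^2+\|G\|^2\sum_i\bigl(\|\tilde a_i\|^2+\|r_i\|^2\bigr)\|r_i\|^2 .
\]
By the Cauchy--Schwarz inequality the second term is $|G|^2O_p(\nu^2)$. The first is at most
\[
2|G|^2\Bigl(\min\Bigl\{\sum_i\ell_i\|e_i\|^2,\ \max_i\|e_i\|^2\Bigr\}+\max_i\|x_i\|^2\Bigr)=|G|^2O_p\bigl(\min(n,\sqrt m)+\nu^2\bigr).
\]
Both are $o_p(1)$ by \eqref{A:G}.

Next let $t_i=\|W^\top a_i\|+\|W\|_J(\|e_i\|+\|r_i\|)$. From \eqref{A:sh} and the same formula at $X_0$,
\[
|\langle W,s_i(\hat X)-s_i\rangle|\lesssim t_i\bigl(\|x_i\|+\|\hat H\|\,\|e_i\|\bigr).
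\]
We have $\sum_it_i^2\|e_i\|^2=O_p(1)$ and $\|\hat H\|=o_p(1)$. Moreover,
\[
\sum_it_i^4=O_p\Bigl(\sum_i\|W^\top a_{0i}\|^4+\frac m{(\lambda+m)^2}\Bigr),\qquad \frac{(n+\nu^4)m}{(\lambda+m)^2}\le2\delta^2 .
\]
So \eqref{A:res}, \ref{ix} and the Cauchy--Schwarz inequality give $\sum_it_i^2\|x_i\|^2=o_p(1)$. By the triangle inequality in $\mathbb R^m$,
\[
\hat v=\Bigl(\sum_i\langle W,s_i\rangle^2\Bigr)^{1/2}+o_p(1).
\]
As shown in the proof of Theorem \ref{th:main}(b), the independent variables $\langle W,s_i\rangle^2/w_i$ are uniformly integrable, $\sum_iw_i\lesssim1$ and $\max_iw_i\to0$. Truncation and Chebyshev's inequality give $\sum_i\langle W,s_i\rangle^2=v^2+o_p(1)$. With \ref{viii}, this yields $\hat v/v\prob1$. \qed

\end{document}
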